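# Optimality of the Matrix Mechanism on the $\ell_p^p$-metric at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Upadhyay and Zou showed that, for $\epsilon<1/2$, the Gaussian matrix mechanism is optimal in $\ell_p^p$-error up to a factor $O(\sqrt{p\log(1/\delta)})$. We prove optimality for all $\epsilon>0$ and down to $\delta=0$, after an explicit and unavoidable change to the Gaussian noise. For a workload of rank $d$, the factor is $O(\sqrt{p\min\{\log(1/\delta),\log 2d\}})$ if $\epsilon\le1$ or $\delta=0$. In the remaining case it is $\sqrt p\cdot\mathrm{polylog}(d)$ whenever $\delta\le e^{-\epsilon}$. Neither privacy parameter is relaxed in the comparison. The main tool is a comparison between Gaussian noise and arbitrary noise of bounded covariance, with a sharp $\sqrt{\log d}$ loss.

## 1. Introduction

A workload of $m$ linear queries is a matrix $A\in\mathbb R^{m\times n}$, and its answer on a dataset $x\in\mathbb R^n$ is $Ax$. We ask how accurately $Ax$ can be released under differential privacy.

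**Definition 1** ([DMNS06]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all measurable $S$ and all $\|x-x'\|_1\le1$.

Following Liu, Upadhyay and Zou [LUZ24], for $2\le p<\infty$ we use the error
$$\mathsf{err}(\mathcal M,A)=\sup_x\big(\mathbb E\|\mathcal M(x)-Ax\|_p^p\big)^{1/p}.$$
The matrix mechanism [LMH+15] factors $A=LR$ and outputs $L(Rx+z)$ with Gaussian $z$. Writing $L_i$ for the rows of $L$, its error is governed by the factorization norm of Nikolov and Tang [NT24]:
$$\gamma_{(p)}(A)=\inf_{LR=A}|L|_p\,\|R\|_{1\to2},\qquad |L|_p=\Big(\sum_i\|L_i\|_2^p\Big)^{1/p}.$$

The main theorem of [LUZ24], which extends the case $p=2$ of [ENU20], is the lower bound $\Omega(\gamma_{(p)}(A)/\epsilon)$ for $\epsilon<1/2$ and $\delta$ at most a small multiple of $\epsilon$. It makes the Gaussian matrix mechanism optimal up to $O(\sqrt{p\log(1/\delta)})$. (Their upper bound has $\min\{p,\log 2m\}$ in place of $p$. We compare at $p$, since the $L^p$ norm of a Gaussian has order $\sqrt p$ even when $m=1$.)

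Two gaps remain. First, the factor diverges as $\delta\to0$. Second, for large $\epsilon$ their lower bound needs independent rows and decays exponentially in $\epsilon$, while the Gaussian error decays only polynomially.

Exactly Gaussian noise cannot close either gap. It is never $(\epsilon,0)$-DP, and for a single query staircase noise has error exponentially small in $\epsilon$ [GV16]. We therefore add staircase-like layers to the Gaussian. Below, $G$ is a standard Gaussian vector independent of everything else. A *body* is a compact convex set $P=-P$, possibly with empty interior.

**Definition 2** (Layered matrix mechanism). Fix a factorization $A=LR$, a body $P\subseteq RB_1^n$, a number $a>0$ and $T\in\mathbb N\cup\{\infty\}$. Draw $z$ with density proportional to
$$\sum_{j=0}^Te^{-aj}\exp\big(-\tfrac12\,\mathrm{dist}(z,jP)^2\big),$$
and output $L(Rx+z+G)$.

This mechanism is oblivious and unbiased. For $P=\{0\}$ it is the Gaussian matrix mechanism.

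Throughout, $A\ne0$, $\epsilon>0$ and $0\le\delta\le\min\{\epsilon,1/4\}$. This contains the whole range in which the main theorem of [LUZ24] is nontrivial. Put
$$d=\operatorname{rank}A,\qquad \ell=\log(4d),\qquad \bar\epsilon=\min\{\epsilon,1\},\qquad N=\lceil4\bar\epsilon/\delta\rceil,\qquad q=\log N,$$
with $N=q=\infty$ when $\delta=0$. Thus $N\ge4$ and $1\le q\le3\log(1/\delta)$. The symbol $\lesssim$ and the letter $C$ stand for universal constants.

**Theorem 3** (Main theorem). *For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ there is an $(\epsilon,\delta)$-DP layered matrix mechanism with error $\lesssim\sqrt p\,\Lambda\cdot\mathsf{err}(\mathcal M,A)$, where*
$$\Lambda=\begin{cases}\sqrt{\min\{q,\ell\}}&\text{if }\epsilon\le1\text{ or }\delta=0,\\[2pt] \ell^{9/2}\sqrt{1+\epsilon/q}&\text{otherwise.}\end{cases}$$

Both mechanisms have the same $\epsilon$. This matters because the optimal error is eventually exponential in $\epsilon$, so even a constant-factor change in $\epsilon$ changes it by an unbounded factor.

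The closest other results are as follows.

1. For $p=2$, $\delta=0$ and bounded $\epsilon$, recursive $K$-norm mechanisms are within $O(\log^2d)$ of the optimal squared error [HT10, BDKT12]; see also [NTZ13]. Theorem 3 gives $O(\log d)$ for every $\epsilon$.
2. For prefix sums and $\epsilon\le1$, tight bounds on maximum and mean squared error are known [BDL26, HL26]. Theorem 3 concerns every workload.
3. Kattis and Nikolov [KN17] used Gaussian width to bound private sample complexity. Here the width is taken after a factorization and measures its privacy cost.

### 1.1. Our Contributions

When $\epsilon\le1$ or $\delta=0$, Theorem 3 follows from explicit characterizations of the error. Let
$$\Delta=\max_j\|Ae_j\|_p,\qquad \tau=1+\frac{\min\{p,q\}}\epsilon,\qquad w(P)=\mathbb E\sup_{v\in P}\langle v,G\rangle .$$
For $t\in\mathbb N\cup\{\infty\}$, replace the largest column norm of $R$ by the largest Gaussian width of $t$ columns:
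$$w_t(R)=\max_{1\le|S|\le t}\mathbb E\max_{j\in S}|\langle Re_j,G\rangle|,\qquad \gamma_{(p),t}(A)=\inf_{LR=A}|L|_p\,w_t(R).$$

**Theorem 4** (High privacy). *Let $\epsilon\le1$. For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ and every $1\le t\le N$,*
$$\mathsf{err}(\mathcal M,A)\gtrsim\frac{\gamma_{(p),t}(A)}{\epsilon\sqrt{\log(2\min\{t,d\})}}+\Delta\tau .$$
*Some $(\epsilon,\delta)$-DP layered matrix mechanism has error $\lesssim\sqrt p\,\gamma_{(p),N}(A)/\epsilon+\Delta\tau$.*

The case $t=1$ is the lower bound of [LUZ24]. Proposition 14 shows that the logarithm in the denominator is necessary.

For large $\epsilon$, a direction of high sensitivity should be charged only logarithmically. This is captured by
$$c(R)=\min_{0\prec Q\preceq I}\big\{\log\det Q^{-1}+2w(QRB_1^n)\big\},$$
$$\Gamma_{p,\epsilon}(A)=\inf\big\{|L|_p+\Delta\tau\,e^{(c(R)-\epsilon)/p}:\ LR=A,\ c(R)\le\epsilon\big\}.$$

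**Theorem 5** (Pure privacy). *Let $\delta=0$ and $\epsilon>0$. Every $(\epsilon,0)$-DP mechanism has error $\gtrsim\Gamma_{p,\epsilon}(A)/\sqrt\ell$. Some $(\epsilon,0)$-DP layered matrix mechanism has error $\lesssim\sqrt p\,\Gamma_{p,\epsilon}(A)$.*

All three theorems rest on one statement about translates of a probability measure.

**Definition 6.** A random vector $X$ is *$(\kappa,\beta)$-dominated on a set $K$* if some measure $\lambda$ of total mass at most $\kappa$ satisfies $\Pr[X+v\in S]\le\lambda(S)+\beta$ for all $v\in K$ and all Borel $S$.

**Theorem 7** (Gaussian comparison). *Let $X\in\mathbb R^d$ have $\mathrm{Cov}(X)\preceq I$ and be $(\kappa,0)$-dominated on a body $P$. Then there is $0\prec Q\preceq I$ with*
$$\log\det Q^{-1}+\frac{w(QP)}{420\sqrt\ell}\le\log\kappa .$$

By Lemma 10 below, $G$ is then $(\kappa,0)$-dominated on $P/(420\sqrt\ell)$, with the same $\kappa$.

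Sharp $\sqrt{\log d}$ mean width bounds and Gaussian comparisons were recently obtained for convex bodies and log-concave vectors [Biz26, PP26, Bra26], following [EL14]. Taking $X$ uniform on a symmetric isotropic body $K$ and $P=K/d$ recovers the mean width bound of [Biz26] for such $K$. That consequence is not new. Privacy requires arbitrary noise and no loss in $\kappa$, and Theorem 7 provides both.

**Organization of the proof.** Section 2.1 turns a private mechanism into dominated noise and states the upper bound. Section 2.2 proves Theorem 7. Sections 2.3–2.5 treat the three privacy regimes, and Section 2.6 proves sharpness. The appendices contain the cited facts, the analysis of the mechanism and the auxiliary proofs.

## 2. Lower Bounds for $(\epsilon,\delta)$-DP and an Application

### 2.1. Reduction to additive noise

As in [ENU20, LUZ24], we read a factorization off the covariance of the noise. Lemmas 8–10 are proved in Appendix C.

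**Lemma 8.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP with $s=\mathsf{err}(\mathcal M,A)<\infty$, and put $\kappa=e^\epsilon\min\{1,16s/\Delta\}^p$. There is a factorization $A=L_0R_0$ with $R_0\in\mathbb R^{d\times n}$ and $|L_0|_p\le2s$ such that $K=R_0B_1^n$ satisfies the following.*

1. *Some $X$ with $\mathrm{Cov}(X)\preceq I$ is $(e^\epsilon,\delta)$-dominated on $K$.*
2. *Some $X'$ with $\mathrm{Cov}(X')\preceq I$ is $(\kappa,4\delta/3)$-dominated on $K/8$.*
3. *We have $\Delta\tau(\kappa e^{-\epsilon})^{1/p}\lesssim s$. If $\epsilon\le1$, then also $\Delta\tau\lesssim s$ and $K\subseteq C\epsilon B_2^d$.*

**Lemma 9.** *Let $X$ be $(\kappa,\beta)$-dominated on a set $\mathcal U$.*

1. *If $\mathcal U$ is finite, then $X$ is $(\kappa+|\mathcal U|\beta,0)$-dominated on $\mathcal U$.*
2. *A sum of $r$ independent copies of $X$ is $(r\kappa,\beta^r)$-dominated on $\mathcal U$.*
3. *Suppose $\beta=0$, and every point of a set $P$ is the mean of a $\mathcal U$-valued vector $u$ with $\mathbb E\|u-\mathbb Eu\|_2^2\le\eta^2$. Then $X+\sigma G$ is $(\kappa e^{\eta^2/(2\sigma^2)},0)$-dominated on $P$.*

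Let $\varphi$ be the density of $G$. The mass needed to dominate $G$ on $P$ is
$$W(P)=\int\sup_{v\in P}\varphi(y-v)\,dy,$$
a rescaling of the Wills functional [Vit96, Mou23]. We say that a body $P$ has *profile* $(D,k)$, where $D,k\ge0$, if $W(tP)\le e^{D+tk}$ for all $t\ge0$.

**Lemma 10.**

1. *For $0\prec Q\preceq I$, every body $P$ has profile $(\log\det Q^{-1},w(QP))$.*
2. *Suppose $P$ has profile $(D,k)$ and contains $N'\ge4$ points at pairwise distance at least $\eta$. If $D\le\frac14\log N'$, then $\eta\sqrt{\log N'}\le12k$.*

A profile gives a mechanism through the next proposition, proved in Appendix B.

**Proposition 11** (Upper bound). *Let $A=LR$, and let $P$ be a body with profile $(D,k)$ and $P\subseteq RB_1^n\subseteq P+\eta B_2$. Put $\epsilon_2=\eta\sqrt{2q}+\eta^2/2$. If $\delta=0$, require $\eta=0$ and put $\epsilon_2=0$. Assume $k+\epsilon_2\le\epsilon/2$, and let $\rho=e^{D+k+\epsilon_2-\epsilon}$. Then some $(\epsilon,\delta)$-DP layered matrix mechanism has error*
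$$\lesssim\sqrt p\,|L|_p+\Delta\rho^{1/p}\Big(\tau+\frac{\log_+\rho}\epsilon\Big).$$

### 2.2. Comparison with Gaussian noise: Proof of Theorem 7

We shift $X$ by a point of $P$ that depends on $X$, in such a way that volume expands. The expansion is a determinant, so we need the Jacobian of the shift to be nondegenerate. The following lemma obtains this from Gaussian smoothing. Its scalar case follows from Borell's reverse hypercontractivity [Bor82].

**Lemma 12.** *Let $Y$ be a measurable map from $\mathbb R^d$ to symmetric matrices, with $0\preceq Y\preceq I$ and $\mathbb EY(G)\succ0$. For $0\le t<1$ put $Y_t(x)=\mathbb EY(x+\sqrt{1-t}\,G)$. Then*
$$-\mathbb E\log\det Y_t(\sqrt t\,G)\le\frac{-\log\det\mathbb EY(G)}{1-t}.$$

*Proof.* First let $U=U(G)$ be bounded and positive definite with $\mathbb EU=I$, and put $U_i=\mathbb E[G_iU]$. We claim that
$$\tfrac12\sum_i\|U_i\|_F^2\le\mathbb E\operatorname{tr}(U\log U).\tag{1}$$
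Let $S=\sum_i(G_iU_i-U_i^2/2)$. Since $\mathbb Ee^{G_iU_i}=e^{U_i^2/2}$, applying Fact A.3 to one coordinate at a time gives $\mathbb E\operatorname{tr}e^S\le\operatorname{tr}I$. Klein's inequality (Fact A.4) then gives $\mathbb E\operatorname{tr}(US)\le\mathbb E\operatorname{tr}(U\log U)$. The left side equals $\frac12\sum_i\|U_i\|_F^2$, which proves (1).

By monotone convergence we may replace $Y$ by $(1-\theta)Y+\theta I$ with $\theta>0$. Let $y(t)=-\mathbb E\log\det Y_t(\sqrt tG)$. Along a Brownian motion, $Y_t$ is a martingale, so Itô's formula gives
$$y'(t)=\tfrac12\,\mathbb E\sum_i\big\|Y_t^{-1/2}(\partial_iY_t)Y_t^{-1/2}\big\|_F^2,$$
with the matrices evaluated at $\sqrt tG$.

Fix $x$ and apply (1) to $U=Y_t(x)^{-1/2}\,Y(x+\sqrt{1-t}\,G)\,Y_t(x)^{-1/2}$. Here $U_i=\sqrt{1-t}\,Y_t^{-1/2}(\partial_iY_t)Y_t^{-1/2}$ and $U\preceq Y_t(x)^{-1}$. By operator monotonicity of the logarithm,
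$$\mathbb E\operatorname{tr}(U\log U)\le\mathbb E\operatorname{tr}\big(U\log Y_t(x)^{-1}\big)=-\log\det Y_t(x).$$
Hence $(1-t)y'(t)\le y(t)$, and $(1-t)y(t)$ is nonincreasing. ∎

*Proof of Theorem 7.* Replace $X$ by $(X-\mathbb EX+G)/\sqrt2$ and $P$ by $P/\sqrt2$. Now $X$ is centered, $\mathrm{Cov}(X)\preceq I$, and $X$ has a smooth positive density. Smoothing the dominating measure in the same way gives a function of integral at most $\kappa$ that dominates every $P$-translate of this density pointwise. Since $2\sqrt2e^5<420$, it suffices to prove the theorem with $\Lambda_0=2e^5\sqrt\ell$ in place of $420\sqrt\ell$.

**Step 1: the choice of $Q$.** We use a variant of the minimal mean width position [GM00]. Let $Q\succ0$ minimize the coercive function
$$w(QP)/\Lambda_0+\operatorname{tr}Q-\log\det Q.$$
Let $\psi$ be the support function of $QP/\Lambda_0$, and put
$$k=\mathbb E\psi(G),\qquad M=\mathbb E[\nabla\psi(G)G^\top].$$
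The matrix $M$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb E\psi(x+G)$, so it is symmetric and $M\succeq0$. Homogeneity of $\psi$ gives $\operatorname{tr}M=k$.

Support functions are Lipschitz and differentiable almost everywhere, so we may differentiate under the expectation. The derivative of the objective in a symmetric direction $S$ is $\operatorname{tr}(SQ^{-1}(M+Q-I))$. It vanishes, and the choice $S=M+Q-I$ yields
$$M=I-Q.$$
In particular $Q\preceq I$. Choose orthonormal coordinates in which $M=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $1>\mu_1\ge\dots\ge\mu_d\ge0$. We must show
$$\sum_i\log\frac1{1-\mu_i}+k\le\log\kappa.\tag{2}$$
If $k=0$, this holds because $\kappa\ge1$. Otherwise let $j_0$ be the number of $i$ with $\mu_i\ge k/(2d)$.

**Step 2: the shift.** Put $\psi_t(x)=\mathbb E\psi(x+\sqrt{1-t}\,G)$. Its Hessian is
$$H_t(x)=(1-t)^{-1/2}\,\mathbb E[\nabla\psi(x+\sqrt{1-t}\,G)G^\top]\succeq0.$$
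If $\varrho$ is the Euclidean radius of $QP/\Lambda_0$, then $\|\nabla\psi\|_2\le\varrho$, and symmetry gives $k\ge\varrho\,\mathbb E|G_1|$. Hence $H_{1/2}\preceq2kI$.

Write $S^{[j]}$ for the leading $j\times j$ block of a matrix $S$. Fix $t=1/(4\ell)$ and $j\le j_0$. Apply Lemma 12 at time $2t$ to $Y(g)=H_{1/2}^{[j]}(g/\sqrt2)/(2k)$, whose mean is $M^{[j]}/(2k)$. Since $\log(2k/\mu_i)\le\ell$ for $i\le j_0$ and $2t/(1-2t)\le1/\ell$, we get
$$\mathbb E\log\det H_t^{[j]}(\sqrt tG)\ge\sum_{i\le j}\Big(\log\mu_i-\frac{2t}{1-2t}\log\frac{2k}{\mu_i}\Big)\ge\sum_{i\le j}\log\frac{\mu_i}e .$$

Define $V(g)=\Lambda_0\nabla\psi_t(\sqrt t\,g)$, which lies in $QP$ by convexity. Its Jacobian $\nabla V(g)=e^5H_t(\sqrt t\,g)$ is bounded and positive semidefinite, and
$$\mathbb E\log\det\nabla V(G)^{[j]}\ge\sum_{i\le j}\log(e^4\mu_i)\qquad(j\le j_0).\tag{3}$$

**Step 3: transport.** This step follows the transport proof of the Brunn–Minkowski inequality [McC97]. Let $f$ be the density of $QX$. There is a function $F$ with $\int F\le\kappa$ and $f(y)\le F(y+v)$ for all $y$ and all $v\in QP$.

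Let $\Phi$ be the Brenier map from $G$ to $QX$ (Fact A.1). The map $\Phi+V$ has a symmetric positive definite Jacobian, so it is injective. Therefore
$$\kappa\ge\int F(\Phi+V)\det(\nabla\Phi+\nabla V)\ge\int f(\Phi)\det(\nabla\Phi+\nabla V)=\mathbb E\,\frac{\det(\nabla\Phi+\nabla V)(G)}{\det\nabla\Phi(G)}.\tag{4}$$
Gaussian integration by parts is valid for $\Phi_i$, which is square integrable and increasing in $g_i$. It gives
$$\mathbb E\,\partial_i\Phi_i(G)=\mathbb E[G_i\Phi_i(G)]\le\big(\mathbb E(QX)_i^2\big)^{1/2}\le1-\mu_i.\tag{5}$$

**Step 4: the determinant.** For $S\succeq0$, let
$$\pi_i(S)=\min\{x^\top Sx:\ x_i=1,\ x_l=0\text{ for }l>i\}.$$
This quantity is superadditive in $S$ and at most $S_{ii}$. Gram–Schmidt gives $\det S^{[j]}=\prod_{i\le j}\pi_i(S)$. Hence the ratio in (4) is at least $\prod_{i\le j_0}(1+y_i\alpha_i/\beta_i)$, where
$$y_i=\frac{e^4\mu_i}{1-\mu_i},\qquad\alpha_i=\frac{\pi_i(\nabla V(G))}{e^4\mu_i},\qquad\beta_i=\frac{\partial_i\Phi_i(G)}{1-\mu_i}.$$
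Convexity of $x\mapsto\log(1+e^x)$ and the bound $\log\beta_i\le\beta_i-1$ give
$$\log\Big(1+\frac{y_i\alpha_i}{\beta_i}\Big)\ge\log(1+y_i)+\frac{y_i}{1+y_i}\,(\log\alpha_i+1-\beta_i).$$

By (5), $\mathbb E\beta_i\le1$. By (3) and the boundedness of $\nabla V$, each $\log\alpha_i$ is integrable and the partial sums of $\mathbb E\log\alpha_i$ are nonnegative. The weights $y_i/(1+y_i)$ are nonincreasing, so summation by parts shows that the weighted sum of the $\mathbb E\log\alpha_i$ is nonnegative too. Jensen's inequality in (4) now gives
$$\log\kappa\ge\sum_{i\le j_0}\log\frac{1+(e^4-1)\mu_i}{1-\mu_i}\ge\sum_{i\le j_0}\Big(\log\frac1{1-\mu_i}+4\mu_i\Big).$$

The omitted $\mu_i$ are below $1/2$ and sum to at most $k/2$. Thus $\sum_{i>j_0}\log\frac1{1-\mu_i}\le k$ and $4\sum_{i\le j_0}\mu_i\ge2k$. This proves (2). ∎

In the next three subsections, $\mathcal M$ is a private mechanism of finite error, and $s,\kappa,L_0,R_0,K,X,X'$ are as in Lemma 8.

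### 2.3. Pure privacy: Proof of Theorem 5

Apply Theorem 7 to $X'$ and $K/8$. With $\zeta=16\cdot420\sqrt\ell$, put $R=R_0/\zeta$ and $L=\zeta L_0$. Then $c(R)\le\log\kappa\le\epsilon$. By Lemma 8(3),
$$\Gamma_{p,\epsilon}(A)\le2\zeta s+\Delta\tau(\kappa e^{-\epsilon})^{1/p}\lesssim\sqrt\ell\,s.$$

Conversely, take any factorization with $c(R)\le\epsilon$. By Lemma 10(1), $P=RB_1^n$ has a profile with $D+2k=c(R)$. Proposition 11 applies with $\eta=0$ and $\rho\le e^{c(R)-\epsilon}\le1$, and gives the upper bound. ∎

### 2.4. High privacy: Proof of Theorem 4

*Lower bound.* Take at most $t$ columns of $R_0$. Let $\mathcal U$ consist of them and their negatives, and let $P=\operatorname{conv}\mathcal U$. We have $|\mathcal U|\delta\le10\epsilon$, so by Lemma 9(1), $X$ is $(e^{11\epsilon},0)$-dominated on $\mathcal U$. Since $\mathcal U\subseteq C\epsilon B_2^d$, Lemma 9(3) shows that $X+G$ is $(e^{C\epsilon},0)$-dominated on $P$.

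Apply Theorem 7 to $(X+G)/\sqrt2$ and $P/\sqrt2$. It gives $Q\preceq I$ with $\log\det Q^{-1}\le C\epsilon$ and $w(QP)\lesssim\epsilon\sqrt\ell$. The first bound implies $Q\succeq e^{-C}I$. So $QG$ is distributed as $e^{-C}G$ plus an independent centered Gaussian, and Jensen's inequality gives
$$w(P)\le e^Cw(QP)\lesssim\epsilon\sqrt\ell.$$

Also $w(P)\lesssim\epsilon\sqrt{\log2t}$, by the standard bound on a maximum of Gaussians. Thus $w_t(R_0)\lesssim\epsilon\sqrt{\log(2\min\{t,d\})}$. Together with $|L_0|_p\le2s$ and $\Delta\tau\lesssim s$, this is the lower bound.

*Upper bound.* Scale a nearly optimal factorization so that $w_N(R)=k:=\epsilon/50$. If $n\le N$, let $P=RB_1^n$ and $\eta=0$.

Otherwise choose $N$ columns of $R$ greedily, each as far as possible from those already chosen. Let $\eta$ be the largest distance from a column to the chosen set, and let $P$ be the symmetric convex hull of that set. The chosen columns are $\eta$-separated, and $RB_1^n\subseteq P+\eta B_2$.

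In both cases $P$ has profile $(0,k)$. If $\eta>0$, Lemma 10(2) gives $\eta\sqrt q\le12k$. Hence $k+\epsilon_2\le20k\le\epsilon/2$, and Proposition 11 applies with $\rho\le1$. ∎

### 2.5. Low privacy: Proof of Theorem 3

Theorems 4 and 5 give Theorem 3 when $\epsilon\le1$ or $\delta=0$. Assume now that $\epsilon>1$ and $\delta>0$.

The body $K$ may have large radius, so Lemma 9(3) cannot be applied directly to a set of columns. Instead we write points as averages of *nearby* points of a small set. The rounding argument is in the spirit of [MS00].

**Lemma 13.** *Let $K'\subset\mathbb R^d$ be a body, and let $\mathcal V\subset K'$ be finite with $K'\subseteq\mathcal V+\eta B_2^d$. Put $P=\operatorname{conv}(\pm\mathcal V)$ and $h=\lceil\log_2(d+1)\rceil$. There is $\mathcal U\subset K'$ with $|\mathcal U|\le16|\mathcal V|^4$ such that every point of $P/(3h)$ is the mean of a $\mathcal U$-valued vector $u$ with $\mathbb E\|u-\mathbb Eu\|_2^2\le\eta^2$.*

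*Proof.* For $v,v'\in\pm\mathcal V$ and $v''\in\mathcal V$, the set $([v,v']-v'')\cap\eta B_2^d$ is a segment or is empty. Let $\mathcal E$ be the set of all endpoints of these segments. Then $|\mathcal E|\le8|\mathcal V|^3$ and $\mathcal E\subseteq2K'\cap\eta B_2^d$. Every segment $[v,v']$ lies in $K'$, and hence in $\mathcal V+\operatorname{conv}\mathcal E$.

A convex combination of $2^i$ points of $\pm\mathcal V$ is a convex combination of two such combinations of $2^{i-1}$ points. By induction it lies in $\pm\mathcal V+i\operatorname{conv}\mathcal E$. Carathéodory's theorem then gives $P\subseteq\pm\mathcal V+h\operatorname{conv}\mathcal E$.

Take $\mathcal U=(\pm\mathcal V+h\mathcal E)/(3h)\subseteq K'$. To represent a point, keep its $\pm\mathcal V$ term fixed and randomize only its $\mathcal E$ term. ∎

**Parameters.** For a large universal constant $C_1$, put
$$b=\lceil C_1\ell^4(1+\epsilon/q)\rceil,\qquad r=30b,\qquad E=\epsilon+\log(2r).$$
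Then $bq\ge C_1\ell^4\epsilon$ and $E\le C\epsilon\ell\log C_1$. So $\ell^3E/(bq)$ can be made smaller than any prescribed universal constant.

Choose $N^b$ points $\mathcal V\subset K'=K/8$ by the greedy rule of Section 2.4, and let $\eta$ be their covering radius in $K'$. They are $\eta$-separated. Let $P,h,\mathcal U$ be as in Lemma 13.

**Removing $\delta$.** Here $16\le N\le\delta^{-3}$. Thus $|\mathcal U|\le N^{5b}$ and $4\delta/3\le\sqrt\delta\le N^{-1/6}$, which gives $|\mathcal U|(4\delta/3)^r\le1$. Also $\kappa\ge2/3$, by Lemma 8(2) with $S=\mathbb R^d$. By Lemma 9(2) and 9(1), a sum of $r$ copies of $X'$ is $(2r\kappa,0)$-dominated on $\mathcal U$.

Add $\sigma G$ to this sum, where $\sigma^2=\max\{r,\eta^2/E\}$. The result has covariance at most $2\sigma^2I$. By Lemma 9(3), it is $(2r\kappa e^{\eta^2/(2\sigma^2)},0)$-dominated on $P/(3h)$.

Put $\zeta=3\sqrt2\,h\sigma\cdot420\sqrt\ell$. By Theorem 7 and Lemma 10(1), $P/\zeta$ has a profile $(D,k)$ with
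$$D+k\le\log(2r\kappa)+\frac{\eta^2}{2\sigma^2}\le2E.\tag{6}$$

**Absorbing the smoothing loss.** Since $D\le2E\le bq/4$, Lemma 10(2) gives
$$(\eta/\zeta)\sqrt{bq}\le12k.\tag{7}$$
Using $\zeta^2\lesssim\ell^3\sigma^2$, $k\le2E$ and the choice of $C_1$, we obtain
$$\frac{\eta^2}{\sigma^2}\le\frac{C\ell^3E}{bq}\,k\le\frac k4<E.\tag{8}$$
The strict inequality forces $\sigma^2=r$. Substituting (8) into (6) gives
$$D+k/2\le\log(2r\kappa).\tag{9}$$

**The mechanism.** Let $\omega=80E/\epsilon$, so that $80\le\omega\lesssim\ell$. Put $R=R_0/(8\zeta\omega)$ and $L=8\zeta\omega L_0$. We apply Proposition 11 to the body $P/(\zeta\omega)$, with profile $(D,k_*)$ for $k_*=k/\omega$ and radius $\eta_*=\eta/(\zeta\omega)$.

By (7), $\eta_*\sqrt{2q}\le17k_*$. By (8) and $\zeta\ge\sigma$, $\eta_*^2\le k_*$. Hence
$$k_*+\epsilon_2\le19k_*\le\min\{\epsilon/2,\ k/2\}.$$
By (9), $\rho\le2r\kappa e^{-\epsilon}\le2r$. Therefore $\log_+\rho/\epsilon\lesssim\ell$, and Lemma 8(3) gives $\Delta\tau\rho^{1/p}\lesssim\sqrt r\,s$. The error of the mechanism is
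$$\lesssim\sqrt p\,\zeta\omega\,s+\ell\sqrt r\,s\lesssim\sqrt p\,\ell^{5/2}\sqrt r\,s\lesssim\sqrt p\,\ell^{9/2}\sqrt{1+\epsilon/q}\;s.\qquad∎$$

### 2.6. Application: histograms and sharpness

**Proposition 14.** *For $d\ge8$ and $t\ge4$, we have $\gamma_{(p),t}(I_d)\gtrsim d^{1/p}\sqrt{\log\min\{t,d\}}$.*

*Proof.* Let $LR=I_d$ and $\sigma=|L|_p/d^{1/p}$. At least $d/2$ rows of $L$ have norm at most $2\sigma$. For $i\ne j$ we have $\langle L_i,Re_i-Re_j\rangle=1$, so the corresponding columns of $R$ are $1/(2\sigma)$-separated. Apply Lemma 10, with $Q=I$, to the symmetric convex hull of $\min\{t,\lceil d/2\rceil\}$ of them. ∎

The Laplace mechanism answers $I_d$ with error $\lesssim pd^{1/p}/\epsilon$. So for fixed $p$, the denominator in Theorem 4 cannot be replaced by anything of smaller order. By Section 2.4, the same is true of $\sqrt\ell$ in Theorem 7.

## 3. Discussion and Limitations

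For fixed $p$, one factorization with layered Gaussian noise is optimal up to a factor depending only on the rank, for all $\epsilon>0$ and $\delta\le\min\{\epsilon,1/4,e^{-\epsilon}\}$. When $\epsilon\le1$, the change to the noise is small: by the remark in Appendix B, it can be kept within total variation distance $0.01$ of a Gaussian.

The factor $\sqrt p$ remains. For $\epsilon>1$ and $\delta>0$, we do not know whether $\ell^{9/2}\sqrt{1+\epsilon/q}$ can be reduced to $\sqrt\ell$. We make no claim about running time. As in [LUZ24], the lower bounds concern the worst dataset in $\mathbb R^n$.

## References

- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
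- [Biz26] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.
- [Bor82] C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180, 1982.
- [Bra26] S. Brazitikos. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
- [Car10] E. Carlen. Trace inequalities and quantum entropy: an introductory course. Contemp. Math. 529, 2010.
- [CF19] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. Discrete Contin. Dyn. Syst. 39, 2019.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [EL14] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. Geometric Aspects of Functional Analysis, 2014.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
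- [GM00] A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. Israel J. Math. 117, 2000.
- [GV16] Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory 62, 2016.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KN17] A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. SoCG 2017.
- [LMH+15] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. VLDB J. 24, 2015.
- [LUZ24] J. Liu, J. Upadhyay, Z. Zou. Optimality of matrix mechanism on $\ell_p^p$-metric. arXiv:2406.02140.
- [McC97] R. McCann. A convexity principle for interacting gases. Adv. Math. 128, 1997.
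- [McM91] P. McMullen. Inequalities between intrinsic volumes. Monatsh. Math. 111, 1991.
- [Mou23] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- [MS00] V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. Geometric Aspects of Functional Analysis, 2000.
- [NT24] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
- [NT26] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
- [Vit96] R. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24, 1996.

## Appendix A. Preliminaries

**Fact A.1** (Brenier, Caffarelli; see [CF19] for unbounded domains). Let $f$ be a smooth, everywhere positive probability density on $\mathbb R^d$. There is a $C^1$ gradient map $\Phi$ such that $\Phi(G)$ has density $f$, $\nabla\Phi\succ0$, and $f(\Phi)\det\nabla\Phi=\varphi$.

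**Fact A.2** ([McM91, Vit96]). For compact convex $P$,
$$W(P)=\mathbb E\exp\sup_{v\in P}\big(\langle v,G\rangle-\|v\|_2^2/2\big)\le e^{w(P)}.$$

**Fact A.3** (Lieb; [Tro12, Corollary 3.3]). For a fixed symmetric matrix $S$ and a random symmetric matrix $U$, $\mathbb E\operatorname{tr}e^{S+U}\le\operatorname{tr}\exp(S+\log\mathbb Ee^U)$.

**Fact A.4** (see [Car10]). For $U\succ0$ and symmetric $S$, $\operatorname{tr}(US)\le\operatorname{tr}(U\log U-U+e^S)$. Also, $0\prec U\preceq U'$ implies $\log U\preceq\log U'$.

## Appendix B. Proof of the Upper Bound

We prove Proposition 11. In Definition 2 take
$$a=\epsilon-\epsilon_2,\qquad T=1+\big\lceil2(q+1+\log_+\rho)/\epsilon\big\rceil,$$
so that $T=\infty$ when $\delta=0$. Put $F_j(z)=\exp(-\mathrm{dist}(z,jP)^2/2)$. We may sample $z$ by drawing a layer $J\le T$ with $\Pr[J=j]\propto e^{-aj}W(jP)$, and then drawing $z$ with density proportional to $F_J$.

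**The layers.** Since $W\ge1$ and $T\ge1/\epsilon$, the normalizing sum is at least $\sum_{0\le j\le1/\epsilon}e^{-\epsilon j}\ge1/(e\bar\epsilon)$. The profile and the bound $k+\epsilon_2\le\epsilon/2$ show that the sum is finite and that
$$\Pr[J=j]\le e\bar\epsilon\rho\,e^{-(j-1)\epsilon/2}\qquad(j\ge1).$$
For finite $T$ this gives $\Pr[J=T]\le\bar\epsilon/N\le\delta/4$.

For $1\le j\le T$ we have $je^{-(j-1)\epsilon/(4p)}\le\min\{T,1+4p/\epsilon\}$. Also $\bar\epsilon\sum_{j\ge1}e^{-(j-1)\epsilon/4}\le5$. Hence
$$(\mathbb EJ^p)^{1/p}\lesssim\rho^{1/p}\min\{T,1+4p/\epsilon\}\lesssim\rho^{1/p}\Big(\tau+\frac{\log_+\rho}\epsilon\Big).\tag{10}$$

**Privacy.** For neighboring $x,x'$, write $R(x-x')=u+v$ with $u\in P$ and $\|v\|_2\le\eta$. Convexity of $P$ gives $F_j(z-u)\le F_{j+1}(z)$. Summing over $j<T$, we get
$$\Pr[z+u\in S]\le e^a\Pr[z\in S]+\delta/4.$$

The privacy loss of $G+v$ against $G$ is distributed as $\xi=\|v\|_2G_1+\|v\|_2^2/2$. Since $\eta\le\epsilon$, for $\delta>0$ we have
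$$\Pr[G+v\in S]-e^{\epsilon_2}\Pr[G\in S]\le\mathbb E(1-e^{\epsilon_2-\xi})_+\le\mathbb E\min\{1,\eta(G_1-\sqrt{2q})_+\}\le\bar\epsilon e^{-q}\le\delta/4.$$
When $\delta=0$ we have $v=0$. Composition and post-processing show that the mechanism is $(\epsilon,\delta)$-DP.

**Error.** Condition on $J=j$. Let $\Pi$ be the nearest-point map onto $jP$, and put $\phi=-\log F_j$. The gradient $\nabla\phi(z)=z-\Pi z$ is $1$-Lipschitz, so
$$\phi(z-\theta)\le\phi(z)-\langle\theta,\nabla\phi(z)\rangle+\|\theta\|_2^2/2.$$
Integrating $e^{-\phi(z-\theta)}$ gives $\mathbb E[e^{\langle\theta,z-\Pi z\rangle}\mid J=j]\le e^{\|\theta\|_2^2/2}$. Thus the $i$-th coordinate of $L(z-\Pi z+G)$ has $L^p$ norm $\lesssim\sqrt p\,\|L_i\|_2$.

Since $LP\subseteq AB_1^n$, we also have $\|L\Pi z\|_p\le J\Delta$. The triangle inequality and (10) complete the proof. ∎

*Remark.* In Section 2.4 we have $D=0$, so the density of $z$ given $J=j$ is at least $e^{-jk}\varphi$. The total variation distance between $z$ and $G$ is then at most $k\,\mathbb EJ\lesssim k/\epsilon$. Taking $k$ to be a smaller constant multiple of $\epsilon$ makes it at most $0.01$, at a constant-factor cost in error.

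## Appendix C. Missing Proofs from Section 2.1

### C.1. Proof of Lemma 8

**Additive noise.** We use the averaging reduction of [BDKT12] in a form that preserves $\epsilon$; compare [NT26, Lemma 4.2]. Let $U_b$ have density proportional to $e^{-\|u\|_1/b}$, and put $Z_b=\mathcal M(U_b)-AU_b$. Then $\mathbb E\|Z_b\|_p^p\le s^p$. For $\|x\|_1\le1$, comparing $\mathcal M(u)$ with $\mathcal M(u-x)$ and changing variables gives
$$\Pr[Z_b+Ax\in S]\le e^{\epsilon+1/b}\Pr[Z_b\in S]+\delta.$$
The moment bound makes the laws tight. Let $Z$ be a subsequential weak limit as $b\to\infty$. The inequality passes to the limit for continuous $[0,1]$-valued test functions, and then extends to Borel sets. Thus $\mathbb E\|Z\|_p^p\le s^p$ and
$$\Pr[Z+v\in S]\le e^\epsilon\Pr[Z\in S]+\delta\qquad(v\in AB_1^n).\tag{11}$$

**A one-dimensional bound.** Suppose a real variable $\xi$ satisfies (11) for the shifts $\pm1$. We claim that
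$$\|\xi\|_{L^2}\ge e^{-\epsilon/2}/2,\qquad\tau\lesssim1+\|\xi\|_{L^p}.\tag{12}$$
Put $t_j=\Pr[\xi\ge j]$. Replacing $\xi$ by $-\xi$ if needed, assume $t_0\ge1/2$. We have $t_j\le e^\epsilon t_{j+1}+\delta$. This gives $t_1\ge e^{-\epsilon}/4$, which proves the first bound.

Iterating gives $1/2\le e^{j\epsilon}(t_j+j\delta)$. Take $j=\lfloor\min\{p,q\}/(10\epsilon)\rfloor$. If $\delta>0$, then $\delta\le5\epsilon e^{-q}$, so $je^{j\epsilon}\delta\le\frac q2e^{-0.9q}\le1/4$. In all cases $t_j\ge e^{-p/10}/4$. Hence $\|\xi\|_{L^p}\ge j/3$, which proves the second bound.

Let $v_0$ be a column of $A$ with $\|v_0\|_p=\Delta$, and let $\theta$ have dual norm one with $\langle\theta,v_0\rangle=\Delta$. Applying (12) to $\langle\theta,Z\rangle/\Delta$ gives $s\ge\Delta e^{-\epsilon/2}/2>0$ and $\Delta\tau\lesssim\Delta+s$. Both bounds on $\Delta\tau$ in part 3 follow.

**The factorization.** Let $\Sigma=2\,\mathbb EZZ^\top+\epsilon'I$. Since $\sum_i(\mathbb EZ_i^2)^{p/2}\le s^p$, we have $(\sum_i\Sigma_{ii}^{p/2})^{1/p}\le2s$ for small $\epsilon'>0$. Let the columns of $O\in\mathbb R^{m\times d}$ be an orthonormal basis of the range of $\Sigma^{-1/2}A$. Put
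$$H=O^\top\Sigma^{-1/2},\qquad L_0=\Sigma^{1/2}O,\qquad R_0=HA,\qquad X=HZ.$$
Then $L_0R_0=A$, $L_0L_0^\top\preceq\Sigma$ and $\mathbb EXX^\top\preceq I$. In particular $|L_0|_p\le2s$. The vector $X$ satisfies (11) for shifts in $K$, which gives part 1.

If $\epsilon\le1$ and $0\ne v\in K$, apply (12) with $p=2$ to $\langle X,v\rangle/\|v\|_2^2$. It gives $1/\epsilon\lesssim1/\|v\|_2$, which completes part 3.

**Part 2.** If $16s\ge\Delta$, take $X'=X$. Otherwise let $Z'$ be $Z$ conditioned on $\|Z\|_p\le2s$. This event has probability at least $3/4$, so $\mathrm{Cov}(Z')\preceq\Sigma$.

For $v\in AB_1^n/8$, we have $v_0/2+v\in AB_1^n$, and $Z'+v_0/2+v$ always lies in $\Omega=\{y:\|y\|_p\ge\Delta/4\}$. By (11),
$$\Pr[Z'+v_0/2+v\in S]\le\tfrac43e^\epsilon\Pr[Z\in S\cap\Omega]+\tfrac43\delta.$$
By Markov's inequality, the measure on the right has mass at most $\frac43e^\epsilon(4s/\Delta)^p\le\kappa$. Take $X'=H(Z'+v_0/2)$. ∎

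### C.2. Proof of Lemma 9

Let $\nu$ be the law of $X$ and $\lambda$ the dominating measure. For each $v\in\mathcal U$ we can write $\nu=\nu_0+\nu_1$ with nonnegative measures, where the $v$-translate of $\nu_0$ is at most $\lambda$ and $\nu_1$ has mass at most $\beta$.

For part 1, add to $\lambda$ the $v$-translate of $\nu_1$ for every $v\in\mathcal U$.

For part 2, use $r\lambda*\nu^{*(r-1)}$ as the dominating measure, noting that
$$\nu^{*r}=\nu_1^{*r}+\sum_{i=0}^{r-1}\nu_0*\nu_1^{*i}*\nu^{*(r-1-i)}\le\nu_1^{*r}+r\,\nu_0*\nu^{*(r-1)}.$$

For part 3, let $f$ and $F$ be the convolutions of $\nu$ and $\lambda$ with the density of $\sigma G$. Then $\int F\le\kappa$, and $f(y-u)\le F(y)$ for $u\in\mathcal U$. The function $\log f(y)+\|y\|_2^2/(2\sigma^2)$ is a log-Laplace transform, so it is convex. Jensen's inequality gives
$$\log f(y-\mathbb Eu)\le\mathbb E\log f(y-u)+\frac{\eta^2}{2\sigma^2}\le\log F(y)+\frac{\eta^2}{2\sigma^2}.\qquad∎$$

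### C.3. Proof of Lemma 10

Since $Q\preceq I$, we have $\mathrm{dist}(Qy,tQP)\le\mathrm{dist}(y,tP)$. Changing variables gives $W(tP)\le W(tQP)/\det Q$, and Fact A.2 proves part 1.

Part 2 is a form of Sudakov's inequality. Assume $\eta>0$ and take $t=\sqrt{8\log N'}/\eta$. For each of the $N'$ points $v$, the vector $tv+G$ is closer to $tv$ than to every other dilated point with probability at least $1-\frac12N'e^{-t^2\eta^2/8}=\frac12$. Integrating over the Voronoi cells gives $W(tP)\ge N'/2$. Therefore
$$\tfrac12\log N'\le\log(N'/2)\le D+tk\le\tfrac14\log N'+k\sqrt{8\log N'}/\eta,$$
and so $\eta\sqrt{\log N'}\le4\sqrt8\,k\le12k$. ∎
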